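# How many linear systems are needed to check strong optimality in interval linear programming with inequality and nonnegativity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Li and Wang check the $(\mathbf A,\mathbf b,\mathbf c)$-strong optimality of a vector in $\mathbb R^n$ with $s$ positive components by $2^s$ linear systems. We ask how many of these systems must be kept when the constraints and the vector are known and the cost intervals are arbitrary. For a vertex with $q\le 2s-\lceil n/2\rceil$ active rows, the worst-case number is exactly the number in McMullen's upper bound theorem. The proof constructs a cone with the largest possible number of extreme rays, each in its own orthant. We also obtain a sharp threshold. With at most $\gamma n$ rows, $\gamma<3/2$, some $O((2-\varepsilon)^n)$ systems always suffice, where $\varepsilon>0$ depends on $\gamma$. With $(3/2+o(1))n$ rows and $s=(1-o(1))n$, all but a vanishing fraction of the $2^s$ systems can be indispensable.

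*MSC:* 90C05, 65G40, 52B05

*Keywords:* Interval linear programming; Strong optimal solutions; Tangent cone; Upper bound theorem; Cyclic polytope

## 1. Introduction

The optimality of a given vector in interval linear programming (IvLP) has been studied under several solution concepts, see, e.g., [1–6]. Consider the problem

$$\min\ \mathbf c^Tx\quad\text{subject to }\mathbf Ax\le\mathbf b,\ x\ge0,\tag{1}$$

with $m$ rows and $n$ variables. Luo, Li and Wang [3] showed that $2^{n-p}$ linear systems, one for each sign vector, decide whether a strong feasible solution $x^*$ with $p$ zero components is optimal for all realizations.

This paper studies how far their list of systems can be shortened. The shortened list may depend in any way on the constraints and on $x^*$, but it must give the right answer for every interval cost vector. Write $s=n-p$, and let $q$ be the number of active rows. Let $U(n,d)$ be McMullen's bound on the number of extreme rays of a pointed cone in $\mathbb R^n$ given by $n+d$ inequalities. We prove the following.

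1. At most $2^{(m+\lceil n/2\rceil)/2}+2$ systems are ever needed (Theorem 3.1).
2. If $x^*$ is a vertex and $q\le2s-\lceil n/2\rceil$, the worst-case number is exactly $U(n,q-s)$ (Theorem 4.1, which covers a wider range). For $s=n$ and $q=\lfloor3n/2\rfloor$ this is $\Theta(2^n/\sqrt n)$.
3. If $p$ and $2q-3s$ are positive and grow faster than $\sqrt s$, then $(1-o(1))2^s$ systems can be needed (Theorem 5.1).
4. For vertices with arbitrary $n,s,q$, the worst-case number lies between $M^{0.9}/(6\sqrt s)$ and $M$, where $M=\min\{2^s,U(n,q-s)\}$ (Theorem 5.2).
5. In the range of item 2, replacing the sign vectors by arbitrary fixed shifts of the cost center saves at most a factor $n$ in the worst case (Theorem 5.3).

The lower bounds use no complexity assumption and hold with real constraint data. They concern tests of these forms, and are not running-time bounds for arbitrary algorithms.

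We use the following notation. An interval matrix is $\mathbf A=[\underline A,\overline A]$, and interval vectors are written in the same way. The center and radius of $\mathbf c$ are $c_c$ and $c_\Delta$. The $i$-th row of $A$ is $A_{i,\cdot}$, and $Y_s=\{-1,1\}^s$. Logarithms are to base 2.

## 2. Test sets of sign vectors and some preliminaries

### 2.1. Test sets

A vector $x^*$ is a *strong feasible solution* of (1) if it is feasible for every realization. It is an *$(\mathbf A,\mathbf b,\mathbf c)$-strong optimal solution*, or *strong optimal* for short, if it is optimal for every realization.

Throughout, $x^*$ is strong feasible and nonzero. We number the variables so that its positive components are $x_1^*,\dots,x_s^*$. Put

$$G=\{i:\underline A_{i,\cdot}x^*=\overline b_i\},\qquad q=|G|,$$

$$T=\{y\in\mathbb R^n:\ \underline A_{i,\cdot}y\le0\ (i\in G),\ \ y_j\ge0\ (j>s)\}.$$

Thus $T$ is the tangent cone at $x^*$ to $\{x\ge0:\underline Ax\le\overline b\}$. We call $x^*$ a *vertex* if it is a vertex of this polyhedron, that is, if $T$ is pointed. In that case $q\ge s$, and $T$ is given by $n+d$ inequalities, where $d=q-s$.

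For $h\in Y_s$ define $c^h\in\mathbf c$ by

$$c^h_j=(c_c)_j+h_j(c_\Delta)_j\quad(j\le s),\qquad c^h_j=\underline c_j\quad(j>s),$$

and let $S(h)$ denote the linear system

$$y\in T,\qquad (c^h)^Ty\le-1.$$

It is unsolvable exactly when $(c^h)^Ty\ge0$ on $T$.

**Theorem 2.1** ([3, Theorem 4.2]). *A strong feasible solution $x^*$ is strong optimal if and only if $S(h)$ is unsolvable for every $h\in Y_s$.*

**Definition 2.1.** A set $H\subseteq Y_s$ is a *test set* for $(\mathbf A,\mathbf b,x^*)$ if Theorem 2.1 holds for every $\mathbf c$ with $H$ in place of $Y_s$. The least size of a test set is denoted by $\tau$. For $1\le s\le n$ and $q\ge s$, let $\tau_{\max}(n,s,q)$ be the largest value of $\tau$ over all problems and vertices with these parameters.

Hladík [2] proved that checking strong optimality is co-NP-complete, and that it is polynomial at a nondegenerate basic solution. The criteria for more general models in [4,5] again run through a full set of sign vectors, as does the test of weak optimality in [6]. The closest lower bound known to us is due to Kreinovich [7]. He showed that Rohn's lists of vertex matrices for several properties of interval matrices cannot be shortened. There one list has to serve all inputs of a given size, whereas a test set is tailored to the constraints. We know of no earlier determination of its worst-case size.

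Our upper bounds follow quickly from McMullen's theorem, and the main work is to attain them. The construction uses Gale's evenness condition [8] and cyclic polytopes with exponentially spaced nodes. Their coordinates are governed by one dominant term, as in the tropical cyclic polytopes of [9,10], where extreme rays are also described by lattice paths [10]. The binary encoding in Lemma 4.3 is the Elias–Fano encoding of monotone sequences, see [11]. The new step is to recover this encoding from the signs of linear functionals, using one functional per bit.

### 2.2. Preliminaries

For $n\ge1$ and $d\ge0$ put

$$U(n,d)=\binom{\lceil n/2\rceil+d}{d+1}+\binom{\lfloor n/2\rfloor+d}{d+1}.$$

This number is nondecreasing in $n$ and in $d$. Each summand is at most $2^{\lceil n/2\rceil+d-1}$, so

$$U(n,d)\le2^{\lceil n/2\rceil+d}.\tag{2}$$

**Theorem 2.2** (McMullen [12]). *A pointed cone in $\mathbb R^n$ given by $n+d$ homogeneous linear inequalities has at most $U(n,d)$ extreme rays.*

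For a full-dimensional cone this is the upper bound theorem applied to a cross-section. If the cone has dimension $k$ with $1\le k<n$, at least $n-k$ of the inequalities vanish on it. It then has at most $U(k,d)\le U(n,d)$ extreme rays.

Three standard estimates will be used in Section 5.

**Lemma 2.1.**

(a) (Hoeffding [13]) *Let $k$ be the number of ones in a uniformly random binary word of length $s-1$, and let $x\ge0$. Each of the events $k\ge(s-1+x)/2$ and $k\le(s-1-x)/2$ has probability at most $\exp(-x^2/(2s))$.*

(b) (Shearer, see [14]) *If $X\subseteq Y_E$ and $1\le s\le E$, then the projection of $X$ on some $s$ coordinates has at least $|X|^{s/E}$ elements.*

(c) ([15, Chapter 10, Lemma 7]) *Let $\varphi(\rho)=(1+\rho)\log(1+\rho)-\rho\log\rho$. For positive integers $K,D$,*

$$\binom{K+D}{D}\ge\sqrt{\frac{K+D}{8KD}}\;2^{D\varphi(K/D)}.$$

## 3. Upper bounds for the number of systems

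In this section we describe the test sets at a vertex and then bound $\tau$ for an arbitrary $x^*$.

We say that $h\in Y_s$ *covers* $y\in\mathbb R^n$ if $h_jy_j\le0$ for all $j\le s$. In that case

$$(c^{h'})^Ty\ge(c^h)^Ty\qquad\text{for all }h'\in Y_s.\tag{3}$$

Each extreme ray is identified with a fixed generator. We write $\|y\|_{(s)}=\sum_{j\le s}|y_j|$.

**Lemma 3.1.** *Let $x^*$ be a vertex. Then $H$ is a test set if and only if every extreme ray of $T$ is covered by a member of $H$. Moreover, for each extreme ray $v$ there is a $\mathbf c$ for which $S(h)$ is solvable exactly when $h$ covers $v$.*

**Proof.** "If": Suppose that $S(h)$ is unsolvable for all $h\in H$. By (3), every $c^{h'}$ is nonnegative on every extreme ray, and hence on $T$. So $x^*$ is strong optimal by Theorem 2.1.

"Only if": It suffices to prove the last assertion. Since $T$ is polyhedral, there is a vector $w$ with $w^Tv=0$ and $w^Tv'>0$ for all other extreme rays $v'$. Let $\mu$ be the least modulus of a nonzero component of $v$, and choose $u$ with $u^Tv=\|v\|_{(s)}-\mu$. Put

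$$c_c=w+\varepsilon u,\qquad (c_\Delta)_j=\varepsilon\ \ (j\le s),\qquad (c_\Delta)_j=0\ \ (j>s).$$

For small $\varepsilon>0$, all $c^h$ are positive on all the rays $v'$. On $v$ we have

$$(c^h)^Tv=\varepsilon\Big(\sum_{j\le s}(|v_j|+h_jv_j)-\mu\Big).$$

This equals $-\varepsilon\mu$ if $h$ covers $v$, and is at least $\varepsilon\mu$ otherwise. □

**Theorem 3.1.**

(i) *If $x^*$ is a vertex, then $\tau\le\min\{2^s,U(n,q-s)\}$.*

(ii) *For every strong feasible $x^*$, we have $\tau\le2^{(q+\lceil n/2\rceil)/2}+2$.*

**Proof.** Part (i) follows from Lemma 3.1 and Theorem 2.2.

For (ii), consider the submatrix of $\underline A$ with rows in $G$ and columns $1,\dots,s$. Let $r$ be its rank, and let $B\subseteq\{1,\dots,s\}$ index a basis of its columns. Put

$$\Lambda=T\cap(-T),\qquad T'=\{y\in T:\ y_j=0\text{ for all }j\le s,\ j\notin B\}.$$

Then $T=T'+\Lambda$, and $T'$ is a pointed cone in $r+p$ variables given by $q+p$ inequalities. By Theorem 2.2 and (2), it has at most $2^{\lceil n/2\rceil+q-r}$ extreme rays. These rays can also be covered by $2^r$ sign vectors, since only the signs on $B$ matter. Hence they are covered by a set $H_0$ with

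$$|H_0|\le\min\{2^r,\,2^{\lceil n/2\rceil+q-r}\}\le2^{(q+\lceil n/2\rceil)/2}.$$

Choose $w\in\Lambda$ whose support $J$ contains the support of every vector of $\Lambda$. Note that $J\subseteq\{1,\dots,s\}$. Let $h^0$ cover $w$, and put $H=H_0\cup\{h^0,-h^0\}$.

Suppose that $S(h)$ is unsolvable for all $h\in H$. Then $c^{h^0}$ and $c^{-h^0}$ are orthogonal to $\Lambda$. Subtracting their products with $w$ gives $c_\Delta^T|w|=0$, so $c_\Delta$ vanishes on $J$. Therefore every $c^{h'}$ agrees with $c^{h^0}$ on $J$ and is orthogonal to $\Lambda$. By (3) it is also nonnegative on $T'$, and hence on $T$. Thus $H$ is a test set. □

## 4. The exact worst case at a vertex

In this section we attain the bound $U(n,d)$. By Lemma 3.1 it is not enough to have many extreme rays, because one sign vector covers all rays in an orthant. The rays must be separated by the $s$ coordinate hyperplanes. At the end of the range treated here, they have to occupy a fraction of order $1/\sqrt n$ of all orthants.

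Fix $n\ge1$ and $d\ge0$. Put $N=n+d$, $D=d+1$, and $t_z=16^z$ for $z=1,\dots,N$. Let $\mathcal P$ be the space of real polynomials $f(t)=\sum_{j=0}^{n-1}a_j(f)t^j$, and let

$$C=\{f\in\mathcal P:\ f(t_z)\ge0,\ z=1,\dots,N\}.$$

Let $Z=\{z_1<\dots<z_{n-1}\}\subseteq\{1,\dots,N\}$. We call the $D$ indices outside $Z$ the *gaps* of $Z$. Let $g_j=z_j-j$ be the number of gaps below $z_j$, and let $\nu_i$ be the number of elements of $Z$ below the $i$-th gap. Both sequences are nondecreasing, and

$$\nu_i=|\{j:g_j\le i-1\}|.\tag{4}$$

The $i$-th gap is $i+\nu_i$. So the sets $Z$ correspond bijectively to the integer sequences $0\le\nu_1\le\dots\le\nu_D\le n-1$.

We call $Z$ *admissible* if all $\nu_i$ have the same parity $\pi\in\{0,1\}$. This is Gale's evenness condition. For admissible $Z$ put

$$f_Z(t)=(-1)^\pi\prod_{z\in Z}(1-t/t_z).$$

The first lemma is classical, and we include its short proof.

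**Lemma 4.1.** *The cone $C$ is pointed. Its extreme rays are the $f_Z$ with $Z$ admissible, and there are $U(n,d)$ of them.*

**Proof.** Any $n$ of the evaluations $f\mapsto f(t_z)$ are linearly independent. So $C$ is pointed, and a nonzero $f\in C$ is extreme exactly when it vanishes at $n-1$ nodes. The product $\prod_{z\in Z}(1-t/t_z)$ has sign $(-1)^{\nu_i}$ at the node of the $i$-th gap. Hence a nonzero multiple of it lies in $C$ exactly when $Z$ is admissible. There are $\lceil n/2\rceil$ even and $\lfloor n/2\rfloor$ odd numbers in $\{0,\dots,n-1\}$. Counting nondecreasing sequences of length $D$ in these two sets gives the two summands of $U(n,d)$. □

The next lemma is the main tool. It shows that one linear functional can report any one-bit function of the place where $(g_j)$ crosses a given nonincreasing sequence.

**Lemma 4.2.** *Let $\beta_1\ge\dots\ge\beta_{n-1}$ be integers, and let $\sigma:\{0,\dots,n-1\}\to\{-1,1\}$ be arbitrary. Define*

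$$L(f)=\sum_{j=0}^{n-1}(-1)^j\sigma(j)\,4^{\omega_j}a_j(f),\qquad\omega_j=\sum_{u=1}^j(2\beta_u+2u+1).$$

*Then, for every admissible $Z$,*

$$(-1)^\pi\sigma(\kappa)L(f_Z)\ge\tfrac27,\qquad\text{where }\kappa=|\{j:g_j\le\beta_j\}|.$$

**Proof.** The number $(-1)^{\pi+j}a_j(f_Z)$ is the $j$-th elementary symmetric function of $16^{-z_1},\dots,16^{-z_{n-1}}$. Write it as $\theta_j16^{-(z_1+\dots+z_j)}$. Clearly $\theta_j\ge1$.

For indices $i_1<\dots<i_j$ we have $z_{i_u}-z_u\ge i_u-u$, and the numbers $i_u-u$ form a nonnegative nondecreasing sequence. Summing over all such sequences, that is, over partitions with at most $j$ parts, gives

$$\theta_j\le\prod_{u=1}^j(1-16^{-u})^{-1}\le\Big(1-\sum_{u\ge1}16^{-u}\Big)^{-1}=\frac{15}{14}.$$

Since $z_u=g_u+u$,

$$(-1)^\pi L(f_Z)=\sum_{j=0}^{n-1}\sigma(j)\theta_j4^{\alpha_j},\qquad\alpha_j=\sum_{u=1}^j\big(2(\beta_u-g_u)+1\big).$$

The integers $\beta_u-g_u$ are nonincreasing. So the $u$-th summand of $\alpha_j$ is at least $1$ for $u\le\kappa$ and at most $-1$ for $u>\kappa$. It follows that $\alpha_\kappa\ge0$ and $\alpha_j\le\alpha_\kappa-|j-\kappa|$. Therefore

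$$(-1)^\pi\sigma(\kappa)L(f_Z)\ge4^{\alpha_\kappa}\Big(1-\frac{15}{14}\cdot2\sum_{u\ge1}4^{-u}\Big)\ge\frac27.\qquad\square$$

For an integer $\ell\ge1$ put

$$E_\ell=\Big\lfloor\frac{n-1}{2^\ell}\Big\rfloor+\ell(d+1).$$

In particular $E_1=\lceil n/2\rceil+d$.

**Lemma 4.3.** *For each $\ell\ge1$ there are $E_\ell$ rational linear functionals on $\mathcal P$, each of modulus at least $2/7$ at every $f_Z$, whose signs at $f_Z$ determine $Z$.*

**Proof.** Put $R=2^\ell$ and $K'=\lfloor(n-1)/R\rfloor$. Scan the indices $1,\dots,N$ in increasing order. Write $0$ at each gap, write $1$ at each of $z_R,z_{2R},\dots,z_{K'R}$, and write nothing elsewhere. The result is a word $W(Z)$ with $D$ zeros and $K'$ ones. Its $k$-th one is in position $k+g_{kR}$. Its $i$-th zero is preceded by $\lfloor\nu_i/R\rfloor$ ones.

We use three groups of functionals.

(a) Take $L_0(f)=a_0(f)$. Its value at $f_Z$ is $(-1)^\pi$. This gives $\pi$, which is the lowest binary digit of every $\nu_i$.

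(b) For $\lambda=1,\dots,D+K'-1$, let $L_\lambda$ be the functional of Lemma 4.2 with

$$\beta_j=\lambda-\lceil j/R\rceil,\qquad\sigma(j)=(-1)^{\lfloor j/R\rfloor}.$$

The set $\{j:g_j\le\beta_j\}$ equals $\{1,\dots,\kappa\}$, and it contains $kR$ exactly when $k+g_{kR}\le\lambda$. So $\lfloor\kappa/R\rfloor$ is the number of ones among the first $\lambda$ letters of $W(Z)$. As $\pi$ is known, the sign of $L_\lambda(f_Z)$ gives the parity of this number.

Consecutive parities give all letters but the last, and the last follows from the total number of ones. Thus we know $\lfloor\nu_i/R\rfloor$ for every $i$.

(c) For $i=1,\dots,D$ and $u=1,\dots,\ell-1$, apply Lemma 4.2 with

$$\beta_j=i-1,\qquad\sigma(j)=(-1)^{\lfloor j/2^u\rfloor}.$$

By (4), $\kappa=\nu_i$. So the sign gives the binary digit of $\nu_i$ of weight $2^u$.

Together the signs determine every $\nu_i$, and hence $Z$. The number of functionals is $1+(D+K'-1)+(\ell-1)D=E_\ell$. □

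It remains to turn the functionals into coordinates.

**Lemma 4.4.** *Let $1\le s\le n$, and let $\Phi_1,\dots,\Phi_s$ be rational linear functionals on $\mathcal P$, each of modulus at least $2/7$ at every $f_Z$. Then there is a problem (1) with $m=q=s+d$ rows, rational data $\underline A=\overline A$ and $\underline b=\overline b$, and a vertex $x^*$ with $s$ positive components, such that:*

- *the extreme rays of $T$ correspond bijectively to the admissible sets $Z$;*
- *for $j\le s$, the $j$-th component of the ray of $Z$ is nonzero and has the sign of $\Phi_j(f_Z)$.*

*For this problem, $\tau$ is the number of distinct sign vectors of $(\Phi_1(f_Z),\dots,\Phi_s(f_Z))$.*

**Proof.** Define a linear map $f\mapsto y$ from $\mathcal P$ to $\mathbb R^n$ by

$$y_j=\Phi_j(f)+\eta f(t_j)\quad(j\le s),\qquad y_j=f(t_j)\quad(s<j\le n).$$

In the coordinates $f(t_1),\dots,f(t_n)$ on $\mathcal P$, its determinant is a monic polynomial of degree $s$ in $\eta$. So the map is invertible for at least one of the values $\eta=16^{-Nn-k}$, $k=1,\dots,s+1$. Fix such a value. Since $|f_Z(t_j)|\le16^{Nn}$, the terms $\eta f_Z(t_j)$ have modulus less than $2/7$ and change no sign.

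In the coordinates $y$, the inequalities of $C$ with $s<z\le n$ read $y_z\ge0$. The other $s+d$ inequalities read $Ay\le0$ for a rational matrix $A$. Let $x^*$ consist of $s$ ones followed by zeros, and put $b=Ax^*$. Then all rows are active and $T$ is the image of $C$, so $x^*$ is a vertex. Every extreme ray of $T$ is covered by exactly one sign vector, and Lemma 3.1 gives the value of $\tau$. □

We can now state the main result.

**Theorem 4.1.** *Let $1\le s\le n$, $q\ge s$ and $d=q-s$. If*

$$s\ \ge\ \Big\lfloor\frac{n-1}{2^\ell}\Big\rfloor+\ell(d+1)\qquad\text{for some integer }\ell\ge1,\tag{5}$$

*then*

$$\tau_{\max}(n,s,q)=\binom{\lceil n/2\rceil+d}{d+1}+\binom{\lfloor n/2\rfloor+d}{d+1}.$$

*In particular, this holds whenever $q\le2s-\lceil n/2\rceil$.*

**Proof.** The upper bound is Theorem 3.1(i). For the lower bound, take the $E_\ell$ functionals of Lemma 4.3 together with $s-E_\ell$ further copies of $L_0$. They give $U(n,d)$ distinct sign vectors, and Lemma 4.4 applies. The last statement is the case $\ell=1$ of (5). □

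The exponents in Lemmas 4.3 and 4.4 are $O(N^2)$ in modulus, so the data of these problems have bit length polynomial in $n+q$.

**Corollary 4.1.**

(i) *If $m\le\gamma n$, then $\tau=O(2^{(2\gamma+1)n/4})$ for every strong feasible $x^*$. For $\gamma<3/2$ this is exponentially smaller than $2^n$.*

(ii) *For $m=\lfloor3n/2\rfloor$ there are problems with a positive vertex $x^*$ and $\tau=\Theta(2^n/\sqrt n)$.*

**Proof.** Part (i) is Theorem 3.1(ii) with $q\le m$. For (ii), take $s=n$ and $d=\lfloor n/2\rfloor$ in Theorem 4.1. The first summand of $U(n,d)$ is $\binom n{\lfloor n/2\rfloor+1}$, and the second is no larger. □

**Remark 4.1.** Choosing the systems adaptively does not help in the problems of Lemma 4.4. By Lemma 3.1, each of the $\tau$ required systems is the only solvable one for some $\mathbf c$. So a deterministic procedure that learns about $\mathbf c$ only through the solvability of the systems $S(h)$ must examine all $\tau$ of them before it can confirm strong optimality.

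**Remark 4.2.** For $s=n$ and a real matrix $A$ with all rows active, the Farkas lemma says that $S(h)$ is unsolvable exactly when $-A^Tu=c^h$ has a solution $u\ge0$. So Theorem 4.1 also applies to Rohn's test [16] of strong feasibility of $Bu=\mathbf b$, $u\ge0$. For a known real $n\times q$ matrix $B$ of rank $n$ with $q\le3n/2$, exactly $U(n,q-n)$ of the $2^n$ vertex right-hand sides are needed in the worst case.

## 5. Lower bounds for other parameters and other tests

In this section we first show that, slightly above the threshold of Corollary 4.1, almost every system in Theorem 2.1 can be indispensable.

**Theorem 5.1.** *Let $s\ge1$, $n=s+p$ and $q\ge3s/2$. Then*

$$\tau_{\max}(n,s,q)\ge2^s\Big(1-\exp\Big(-\frac{p^2}{2s}\Big)-\exp\Big(-\frac{(2q-3s)^2}{2s}\Big)\Big).$$

**Proof.** We have $E_1=\lceil n/2\rceil+q-s\ge s$. Apply Lemma 4.4 to the functionals $L_0,\dots,L_{s-1}$ of Lemma 4.3 with $\ell=1$. Their signs determine $\pi$ and the first $s-1$ letters of $W(Z)$. It suffices to count the pairs of a parity and a prefix that occur.

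Take any $\pi\in\{0,1\}$ and any word of length $s-1$ whose number $k$ of ones satisfies

$$2s-q-2\le k\le\lfloor n/2\rfloor-1.\tag{6}$$

The word has at most $D=q-s+1$ zeros. Append zeros until there are $D$ of them, and then ones until there are $\lfloor(n-1)/2\rfloor$ of them. Let $k_i\le k$ be the number of ones before the $i$-th zero. Then $\nu_i=2k_i+\pi$ is a nondecreasing sequence in $\{0,\dots,n-1\}$. It defines an admissible $Z$ of parity $\pi$, and $W(Z)$ is the completed word.

If (6) fails, then $k\ge(s-1+p)/2$ or $k\le(s-1-(2q-3s))/2$. Lemma 2.1(a) bounds the fraction of such words, and the theorem follows. □

For example, $p=\lceil s^{2/3}\rceil$ and $m=q=\lceil3s/2+s^{2/3}\rceil$ give problems with

$$m=(3/2+o(1))n,\qquad p=o(n),\qquad\tau=(1-o(1))\,2^{n-p}.$$

Next we show that, for all parameters, the exponent in Theorem 3.1(i) is correct to within ten percent, apart from a logarithmic term.

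**Theorem 5.2.** *Let $1\le s\le n$, $q\ge s$ and $M=\min\{2^s,U(n,q-s)\}$. Then*

$$\frac{M^{0.9}}{6\sqrt s}\le\tau_{\max}(n,s,q)\le M.$$

**Proof.** Only the lower bound remains. Put $K=\lfloor(n-1)/2\rfloor$ and $D=q-s+1$. If $K=0$, then $M\le2$ and the claim follows from $\tau_{\max}\ge1$. Assume $K\ge1$.

*Case $D\le K$.* Put $\rho=K/D$, and choose $\ell\ge1$ with $2^{\ell-1}\le\rho<2^\ell$. Then $E:=E_\ell\le D(\rho/2^{\ell-1}+\ell)$. We claim that

$$\varphi(\rho)\ge0.9\,(\rho/2^{\ell-1}+\ell).$$

Since $\varphi$ is concave, it is enough to check the two endpoints of the interval, that is, to check $\varphi(2^k)\ge0.9(k+2)$ for integers $k\ge0$. We have

$$\varphi(1)=2,\qquad\varphi(2)>2.75,\qquad\varphi(4)>3.609,\qquad\varphi(8)>4.52.$$

For $k\ge4$ we use $\varphi(\rho)=\log\rho+(1+\rho)\log(1+1/\rho)\ge\log\rho+1.44$. This proves the claim.

By Lemma 2.1(c) and $D\le E$,

$$U:=U(n,q-s)\ge\binom{K+D}D\ge\frac{2^{0.9E}}{\sqrt{8E}}.$$

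If $s\ge E$, then $\tau_{\max}=U\ge M$ by Theorem 4.1. If $s<E$, use Lemma 2.1(b) to select $s$ of the functionals of Lemma 4.3. Lemma 4.4 then gives

$$\tau_{\max}\ge U^{s/E}\ge2^{0.9s}(8E)^{-s/(2E)}\ge\frac{2^{0.9s}}{\sqrt{8s}},\tag{7}$$

because $(8x)^{1/x}$ is decreasing for $x\ge1$.

*Case $D>K$.* Repeating a row does not change $T$, so $\tau_{\max}$ is nondecreasing in $q$. We may therefore use the problems with $D=K$, for which $\ell=1$ and $E=2K$. If $s<2K$, then (7) applies. Otherwise $2K\le s\le2K+2$, and Theorem 4.1 and Lemma 2.1(c) give

$$\tau_{\max}\ge\binom{2K}K\ge\frac{4^K}{\sqrt{4K}}\ge\frac{2^{s-2}}{\sqrt{2s}}\ge\frac{2^s}{6\sqrt s}.\qquad\square$$

Finally, one might hope to do better with test costs that are not vertices of $\mathbf c$, or that lie outside $\mathbf c$. Let the constraint data be real, and fix the radii $(c_\Delta)_j=1$ for $j\le s$ and $(c_\Delta)_j=0$ for $j>s$. Call a finite set $\Psi\subset\mathbb R^n$ a *shift test* if, for every center $c_c$, the vector $x^*$ is strong optimal exactly when it is optimal for all the costs $c_c+\psi$, $\psi\in\Psi$. Every test set gives a shift test of the same size.

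**Theorem 5.3.** *Under the assumptions of Theorem 4.1, there is a problem with real constraint data and a vertex with parameters $n,s,q$ for which every shift test has at least $U(n,d)/n$ elements.*

**Proof.** Start with the problem from the proof of Theorem 4.1. Let $\sigma^v\in Y_s$ list the signs of the first $s$ components of the extreme ray $v$. These vectors are distinct. Call a minimal linearly dependent set $V$ of extreme rays a *circuit*. Its dependence $\sum_{v\in V}\lambda_vv=0$ is unique up to scaling, and all $\lambda_v$ are nonzero.

We first arrange that

$$\sum_{v\in V}\lambda_v\|v\|_{(s)}\ne0\qquad\text{for every circuit }V.\tag{8}$$

Replace the first $s$ coordinates of $y$ by $Py$, where $P\in\mathbb R^{s\times n}$ is close to $(I\ \ 0)$, and redefine $A$ and $b=Ax^*$ accordingly. This preserves the form of the problem, the signs $\sigma^v$ and all linear dependences. The sum in (8) becomes

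$$\sum_{j\le s}P_{j,\cdot}\Big(\sum_{v\in V}\lambda_v\sigma^v_j\,v\Big).$$

For some $j$ the sign $\sigma_j^v$ is not constant on $V$. For this $j$ the coefficients $\lambda_v\sigma_j^v$ are not proportional to the $\lambda_v$, so the inner sum is nonzero. Thus each circuit excludes only a hyperplane of matrices $P$, and a suitable rational $P$ gives (8).

Let $\Psi$ be a shift test for the resulting problem. Strong optimality means that $c_c^Tv\ge\|v\|_{(s)}$ for all extreme rays $v$. Passing the test means that $c_c^Tv\ge\max_{\psi\in\Psi}(-\psi^Tv)$ for all extreme rays $v$.

Fix $v$. Adding to $c_c$ a large multiple of the vector $w$ from Lemma 3.1 satisfies the inequalities of all other rays in both systems, and leaves $c_c^Tv$ unchanged. As the two systems are equivalent,

$$\max_{\psi\in\Psi}(-\psi^Tv)=\|v\|_{(s)}.$$

So every extreme ray satisfies $-\psi^Tv=\|v\|_{(s)}$ for some $\psi\in\Psi$. By (8), the rays that satisfy this equation for one fixed $\psi$ contain no circuit, and so there are at most $n$ of them. Hence $n|\Psi|\ge U(n,d)$. □

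## 6. Illustrative examples

The first example shows the construction in a small case, and the second shows the size of the exact bound.

**Example 1.** Let $n=s=5$ and $q=7$, so that $d=2$ and $U(5,2)=14$. For $\ell=1$, the functionals of Lemma 4.3 are $L_0=a_0$ and

$$L_\lambda=a_0-4^{2\lambda+1}a_1-4^{4\lambda+4}a_2+4^{6\lambda+7}a_3+4^{8\lambda+12}a_4,\qquad\lambda=1,\dots,4.$$

The admissible sets, their words and the signs of $L_0,\dots,L_4$ at $f_Z$ are as follows.

| $Z$ | $W(Z)$ | signs | $Z$ | $W(Z)$ | signs |
|---|---|---|---|---|---|
| 1234 | 11000 | + − + + + | 3456 | 00110 | + + + − + |
| 1245 | 10100 | + − − + + | 3467 | 00101 | + + + − − |
| 1256 | 10010 | + − − − + | 4567 | 00011 | + + + + − |
| 1267 | 10001 | + − − − − | 1237 | 10001 | − + + + + |
| 2345 | 01100 | + + − + + | 1347 | 01001 | − − + + + |
| 2356 | 01010 | + + − − + | 1457 | 00101 | − − − + + |
| 2367 | 01001 | + + − − − | 1567 | 00011 | − − − − + |

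The 14 sign vectors are distinct. Their negatives form the unique smallest test set of the problem given by Lemma 4.4.

**Example 2.** For a positive vertex in $\mathbb R^{20}$, Theorem 2.1 lists $2^{20}=1\,048\,576$ systems. Theorem 4.1 gives the exact worst case.

| $q$ | 20 | 22 | 25 | 30 |
|---|---|---|---|---|
| $\tau_{\max}(20,20,q)$ | 20 | 440 | 10 010 | 335 920 |

Condition (5) also covers vertices with many zero components. For $n=1000$, $s=40$ and $q=43$ it holds with $\ell=7$. So three surplus active rows can make $2\binom{503}4=5\,271\,062\,750$ systems indispensable.

## 7. Conclusion

For known constraints, the criterion of Luo, Li and Wang can be reduced to at most $2^{(m+\lceil n/2\rceil)/2}+2$ systems. This improves on the growth rate $2^n$ for $m\le\gamma n$ with $\gamma<3/2$, and no choice of sign vectors does so at $m=\lfloor3n/2\rfloor$. At vertices satisfying (5), the worst case is exactly McMullen's number.

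Two questions are left open. The first is whether the exponent $0.9$ in Theorem 5.2 can be replaced by $1-o(1)$. The second is how many active rows are needed, for $p=o(s)$, to make every one of the $2^s$ systems indispensable. Theorem 3.1 shows that $(3/2-o(1))s$ rows are necessary, and the cone $|y_j|\le y_{s+1}$, $j\le s$, shows that $2s$ rows suffice.
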